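# Elementary Proofs of the Regret Bounds for Human-Machine Bandits with Private Information and Opacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordt and von Luxburg (2022) study a bandit problem in which a machine advises a human. Their main result is a pair of nearly matching bounds. Private information and opacity each force regret of order $\sqrt{TN_1}$, where $N_1$ is the number of machine policies, and the algorithm P2-EXP4 has regret at most $\sqrt{2TKN_1\ln(N_1N_2)}$. Both original proofs are reductions to classical bandit theorems. We prove both bounds from scratch. For the lower bound, we arrange the recommendations in opposite pairs, so that the identity $(1+\varepsilon)(1-\varepsilon)=1-\varepsilon^2$ replaces the usual information theory. For the upper bound, we follow the weight of one pair of policies through one round.

## 1 Introduction

A judge who reads a risk score and a doctor who receives an alert both take advice from a machine and then decide for themselves. They may know things that the machine does not (*private information*), and the machine may not know how they turn advice into decisions (*opacity*). Bordt and von Luxburg (2022) showed that either obstacle makes learning to advise as hard as a bandit problem with one arm per machine policy. They also gave an algorithm that nearly attains this rate.

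How much theory does this conclusion require? Their lower bound imports the minimax lower bound for Bernoulli bandits, whose standard proofs rest on properties of relative entropy. Their upper bound builds an auxiliary bandit problem, couples two algorithms by induction, and imports the regret bound for EXP4. We give short proofs that import neither theorem.

- We prove the **lower bound** (Theorem 1; their Theorem 3), separately under private information and under opacity. With a different family of instances, the argument needs only Bernoulli's inequality and $\sqrt{uv}\le u+v/4$. This is the main simplification.
- We prove the **upper bound** (Theorem 2; their Theorem 4) for the same algorithm, with the same parameters and the same constant. One inequality for a single round replaces the auxiliary problem, the coupling and the appeal to EXP4.

## 2 The model: One player recommends, the other acts

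Player 1 is the machine and Player 2 is the human. In each round $t=1,\dots,T$, a triple $(x_t,z_t,Y_t)$ is drawn independently from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Z\times[0,1]^A$, where $A$ is a set of $K$ actions. Then:

1. Player 1 sees $x_t$ and sends a recommendation $r_t\in\mathcal R$.
2. Player 2 sees $r_t$ and $z_t$ and takes an action $a_t\in A$.
3. Both see $a_t$ and the reward $y_t=Y_t(a_t)$.

### 2.1 Formal setup

The players have policy spaces $\Pi_1=\{f_1,\dots,f_{N_1}\}\subseteq\mathcal R^{\mathcal X}$ and $\Pi_2=\{g_1,\dots,g_{N_2}\}\subseteq A^{\mathcal R\times\mathcal Z}$. A pair $\pi=(i,j)$ acts by $\pi(x,z)=g_j(f_i(x),z)$, and $Y(\pi)$ denotes its expected reward. The expected regret is
$$\operatorname{Reg}_T=T\max_\pi Y(\pi)-\mathbb E\sum_{t=1}^T y_t .$$
The minimax regret $R_T$ is the infimum, over possibly randomized algorithms, of the supremum of $\operatorname{Reg}_T$ over $\mathcal D$ and over policy spaces of sizes $N_1$ and $N_2$. We write $[n]=\{1,\dots,n\}$.

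### 2.2 What the players know

**Private information.** Neither player sees the other's context. A problem has *no private information* if $x_t=z_t$ in every round.

**Opacity.** Each player's algorithm receives only that player's own policy space. There is *no opacity* if both algorithms receive both spaces.

**The underlying spaces.** As in the original paper, the upper bound holds for arbitrary $\mathcal X,\mathcal Z,\mathcal R$, and the lower bound may choose them. Our choices are finite and depend only on $T$ and $N_1$.

## 3 A lower bound from opposite recommendations

We begin with a human who has a single policy and follows it, so that only the machine learns.

**Theorem 1 (Lower bound).** *Let $K=2$, $N_2=1$, $N_1\ge2$ and $T\ge1$. Suppose that Player 2 always follows the policy in $\Pi_2$. Then*
$$R_T\ \ge\ \frac1{56}\sqrt{T\min\{N_1,T\}} .$$
*This holds with private information and no opacity, and also with opacity and no private information.*

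The proof is in Supplement A.1, and its idea is as follows. The human tosses about $N_1/2$ coins, one of which is slightly biased in an unknown direction. A recommendation names a coin and says either "follow it" or "do the opposite". Compare the two instances in which coin $j$ is biased up and down. Every recommendation is a mistake in at least one of them.

Now multiply the probabilities that these two instances assign to the same history. Relative to fair coins, each look at coin $j$ contributes a factor $1-\varepsilon^2$, *whatever the outcome*, and other rounds contribute a factor $1$. Every history contains $T$ looks in total. The bound follows by summing over $j$.

**Remark 1.** For $2\le N_1\le T$, this is the original statement $R_T\ge c\sqrt{TN_1}$ with $c=1/56$. The original leaves the range implicit. Some restriction is necessary, because $R_T\le T$ always, and the regret vanishes when $N_1=N_2=1$.

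## 4 An upper bound from the weight of one policy pair

Now both players learn. As in the original theorem, Player 2 may tell Player 1 which policy to use. We recall P2-EXP4 with its parameter $\gamma$ set to $0$, which is the case that the theorem concerns.

> **P2-EXP4** (Bordt and von Luxburg, 2022). Let $Q_1$ be uniform on $[N_1]\times[N_2]$. In round $t$:
>
> 1. Player 2 draws $i_t$ with probabilities $q_{ti}=\sum_jQ_t(i,j)$, and Player 1 sends $r_t=f_{i_t}(x_t)$.
> 2. Player 2 draws $a_t$ with probabilities $p_{tk}=\sum_jQ_t(i_t,j)\mathbf 1\{g_j(r_t,z_t)=k\}/q_{t,i_t}$.
> 3. Player 2 sets $Q_{t+1}(i,j)\propto Q_t(i,j)\exp(\eta\hat Y_{t,ij})$, where
> $$\hat Y_{t,ij}=1-\mathbf 1\{i=i_t,\ g_j(r_t,z_t)=a_t\}\,\frac{1-y_t}{q_{t,i_t}\,p_{t,a_t}} .$$

**Theorem 2 (Upper bound).** *With $\eta=\sqrt{2\ln(N_1N_2)/(TKN_1)}$, P2-EXP4 satisfies*
$$\mathbb E\sum_{t=1}^T\big(Y_t(\pi(x_t,z_t))-y_t\big)\ \le\ \sqrt{2TKN_1\ln(N_1N_2)}$$
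*for every sequence of contexts and payoffs and every policy pair $\pi$. In particular, $R_T\le\sqrt{2TKN_1\ln(N_1N_2)}$.*

The proof is in Supplement A.2. In each round, the policy pairs fall into at most $KN_1$ cells, according to the machine policy they use and the action they produce. The algorithm samples one cell by weight and shrinks it. In expectation, $\ln Q_t(\pi)$ then grows by at least $\eta$ times the regret of the round, minus $\eta^2/2$ per cell. Its total growth cannot exceed $\ln(N_1N_2)$.

## 5 Related Literature

The model, both theorems and P2-EXP4 are due to Bordt and von Luxburg (2022). We keep three of their ideas: placing the random payoffs in the human's context, moving them into a random table to obtain opacity, and counting $KN_1$ combinations of a machine policy and an action.

The bandit lower bound that they invoke goes back to Auer et al. (2002), who use the chain rule for relative entropy and Pinsker's inequality. The simplest versions we know all keep relative entropy. Garivier et al. (2019) organize the proof around the data-processing inequality, Slivkins (2019) needs the chain rule only for product measures, and Lattimore and Szepesvári (2020) use the Bretagnolle–Huber inequality.

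Our lower bound also has classical ingredients. Bounding $\sum\min\{P,P'\}$ through the affinity $\sum\sqrt{PP'}$ is the two-point method of Le Cam (1973). For interactive problems, Hellinger distance is used by Chen et al. (2024), through a chain rule, and Le Cam's affinity bound is applied to bandit histories by Balsubramani (2026). Flipping a hidden sign is standard for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). In that language, our recommendations are the vertices of the $\ell_1$-ball, and Shamir (2015) proves a lower bound of the same order for the full ball. Our contribution is to combine opposite recommendations with symmetric coins, so that the affinity can be read off history by history.

The computation behind Theorem 2 is the exponential-weights analysis of Auer et al. (2002), in the loss-based form of Lattimore and Szepesvári (2020), with the potential of Freund and Schapire (1999). It involves no new technique. The saving comes from applying it directly to the sampled cell.

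## 6 Discussion

**What has been removed.** The lower bound uses no relative entropy, no chain rule, and no inequality of Pinsker or Bretagnolle–Huber type. In Supplement A.1.1, the machine faces an ordinary Bernoulli bandit with $N_1$ arms. That half-page argument therefore also proves the classical theorem that the original proof cites.

**Constants and scope.** We have not optimized the constant $1/56$, and the classical route gives $1/20$. The original theorem asserts only a universal constant. We do not revisit the other results of Bordt and von Luxburg, such as those on policy space independence, or their conjecture on treatment recommendations.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

A. Balsubramani. Instance-dependent sequential limits as an exact information ledger. arXiv:2610.42133, 2026.

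S. Bordt and U. von Luxburg. A bandit model for human-machine decision making with private information and opacity. In *AISTATS*, 2022. arXiv:2007.04800.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019. arXiv:1602.07182.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1973.

O. Shamir. On the complexity of bandit linear optimization. In *COLT*, 2015. arXiv:1408.2368.

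A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019. arXiv:1904.07272.

---

# Supplement

## A Proofs of the two theorems

### A.1 Proof of Theorem 1

Both parts use the same construction. Put $n=\min\{\lfloor N_1/2\rfloor,T\}$ and $\varepsilon=\frac12\sqrt{n/T}\le\frac12$. Since $n\ge\min\{N_1,T\}/3$ and $32\sqrt3<56$,
$$\frac{\sqrt{nT}}{32}\ >\ \frac1{56}\sqrt{T\min\{N_1,T\}} .\tag{1}$$

Call the two actions $\pm1$, and let action $a$ always pay $(1+a)/2$. Let $\mathcal R=[N_1]$, and let $\Pi_1$ consist of the constant policies. Give each recommendation $r$ a label $(i,\sigma)\in[n]\times\{\pm1\}$, using every label at least once. This is possible because $2n\le N_1$. For $r$ with label $(i,\sigma)$, define
$$g(r,z)=\sigma z_i,\qquad z\in\{\pm1\}^n .$$
For $j\in[n]$ and $s\in\{\pm1\}$, let $\mu_{j,s}$ be the law of $n$ independent signs, of which the $j$-th has mean $s\varepsilon$ and the others have mean $0$.

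#### A.1.1 Private information alone

*Proof.* Let $\mathcal X$ be a single point and $\mathcal Z=\{\pm1\}^n$. Let $\Pi_2=\{g\}$, with both policy spaces known to both players. In instance $(j,s)$, the contexts $z_t$ have law $\mu_{j,s}$, and we denote the regret by $\operatorname{Reg}_{j,s}$. By (1), it suffices to show that every algorithm satisfies
$$\frac1{2n}\sum_{j,s}\operatorname{Reg}_{j,s}\ \ge\ \frac{\sqrt{nT}}{32}.\tag{2}$$
By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

Let $(i_t,\sigma_t)$ be the label of $r_t$, and let $b_t$ be coordinate $i_t$ of $z_t$. The feedback in round $t$ is $a_t=\sigma_tb_t$ and $y_t=(1+a_t)/2$. Hence $(i_t,\sigma_t)$ is a function of $b_1,\dots,b_{t-1}$, and this function is the same in all instances. Since $z_t$ is independent of the past, a sequence $b\in\{\pm1\}^T$ has probability
$$P_{j,s}(b)=2^{-T}\prod_{t:\,i_t=j}(1+s\varepsilon b_t).$$
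Let $T_j(b)$ be the number of factors in this product, so that $\sum_jT_j(b)=T$. Multiplying the formulas for $s=+1$ and $s=-1$ gives
$$\sqrt{P_{j,+}(b)P_{j,-}(b)}=2^{-T}(1-\varepsilon^2)^{T_j(b)/2}\ \ge\ 2^{-T}\big(1-\varepsilon^2T_j(b)\big),\tag{3}$$
where we used $\sqrt{1-\varepsilon^2}\ge1-\varepsilon^2$ and Bernoulli's inequality.

In instance $(j,s)$, label $(i,\sigma)$ has mean reward $\frac12(1+\varepsilon s\sigma\mathbf 1\{i=j\})$. The best mean is $(1+\varepsilon)/2$, and every label with $\sigma=-s$ falls short of it by at least $\varepsilon/2$. For each $t$ and $b$, the condition $\sigma_t=-s$ holds for one of the two signs $s$. Therefore
$$\operatorname{Reg}_{j,+}+\operatorname{Reg}_{j,-}\ \ge\ \frac{\varepsilon T}2\sum_b\min\{P_{j,+}(b),P_{j,-}(b)\}.$$

For $0\le u\le v$ we have $\sqrt{uv}\le u+v/4$, and so $\min\{u,v\}\ge\sqrt{uv}-(u+v)/4$. Apply this to each term, and use (3) and $\sum_bP_{j,s}(b)=1$:
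$$\operatorname{Reg}_{j,+}+\operatorname{Reg}_{j,-}\ \ge\ \frac{\varepsilon T}2\Big(\frac12-\varepsilon^2\,2^{-T}\sum_bT_j(b)\Big).$$
Finally, sum over $j$ and use $\sum_jT_j(b)=T$:
$$\frac1{2n}\sum_{j,s}\operatorname{Reg}_{j,s}\ \ge\ \frac{\varepsilon T}4\Big(\frac12-\frac{\varepsilon^2T}n\Big)=\frac{\sqrt{nT}}{32}.\qquad\square$$

#### A.1.2 Opacity alone

*Proof.* Let the common context $x_t=z_t$ be uniform on $[M]$. For a table $h:[M]\to\{\pm1\}^n$, let the only policy of Player 2 be $(r,x)\mapsto g(r,h(x))$. By opacity, the algorithm of Player 1 is the same for all $h$.

Draw $(j,s)$ uniformly, and then draw the entries of $h$ independently from $\mu_{j,s}$. Averaged over $h$, a constant policy with label $(j,s)$ has mean reward $(1+\varepsilon)/2$. For each $h$, the best policy does at least as well as this one. Thus
$$\mathbb E_h\operatorname{Reg}_T\ \ge\ \mathbb E\,W,\qquad\text{where }W=\sum_{t=1}^T\Big(\frac{1+\varepsilon}2-y_t\Big).$$

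Condition on $x_1,\dots,x_T$, which are independent of $(j,s,h)$. If they are distinct, then given $(j,s)$ the entries $h(x_1),\dots,h(x_T)$ are independent with law $\mu_{j,s}$. With the contexts held fixed, Player 1 is then running an algorithm for the problem of A.1.1. By (2), the conditional mean of $W$ is at least $\sqrt{nT}/32$.

The contexts fail to be distinct with probability at most $T^2/M$. Since $W\ge-T$ and $\sqrt{nT}/32\le T$, we obtain
$$\max_h\operatorname{Reg}_T\ \ge\ \mathbb E\,W\ \ge\ \frac{\sqrt{nT}}{32}-\frac{2T^3}M .$$
Inequality (1) is strict, so the theorem follows once $M$ is large enough in terms of $T$ and $N_1$. $\square$

### A.2 Proof of Theorem 2

*Proof.* If $N_1N_2=1$, the regret is zero, so assume $\eta>0$. Fix the sequence of contexts and payoffs and a pair $\pi$. Let $\mathbb E_t$ denote expectation given the rounds before $t$.

In round $t$, the nonempty sets among
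$$C_{ik}=\{(i,j):\ j\in[N_2],\ g_j(f_i(x_t),z_t)=k\},\qquad i\in[N_1],\ k\in A,$$
partition the policy pairs into at most $KN_1$ cells. A cell $C=C_{ik}$ has weight $w_C=Q_t(C)>0$ and loss $\ell_C=1-Y_t(k)\in[0,1]$.

Steps 1 and 2 select the cell $C=C_{i_t,a_t}$ with probability $q_{t,i_t}p_{t,a_t}=w_C$. In Step 3, the common factor $e^\eta$ cancels. The update therefore multiplies the weights in $C$ by $e^{-\eta\ell_C/w_C}$ and then divides all weights by
$$S_C=1-w_C+w_Ce^{-\eta\ell_C/w_C}\ \le\ 1-\eta\ell_C+\frac{\eta^2}{2w_C}.$$
Here we used $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

Let $C_\pi$ be the cell that contains $\pi$, which is selected with probability $w_{C_\pi}$. Since $\ln S_C\le S_C-1$,
$$\mathbb E_t\ln\frac{Q_{t+1}(\pi)}{Q_t(\pi)}=-\eta\ell_{C_\pi}-\sum_Cw_C\ln S_C\ \ge\ \eta\Big(\sum_Cw_C\ell_C-\ell_{C_\pi}\Big)-\frac{\eta^2KN_1}2 .$$
The term in parentheses equals $\mathbb E_t[Y_t(\pi(x_t,z_t))-y_t]$. Take expectations and sum over $t$. The left side telescopes to at most $\ln(N_1N_2)$, because $Q_1(\pi)=1/(N_1N_2)$ and $Q_{T+1}(\pi)\le1$. Hence
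$$\mathbb E\sum_{t=1}^T\big(Y_t(\pi(x_t,z_t))-y_t\big)\ \le\ \frac{\ln(N_1N_2)}\eta+\frac{\eta TKN_1}2=\sqrt{2TKN_1\ln(N_1N_2)} .$$
The bound on $R_T$ follows by taking $\pi$ optimal for $\mathcal D$ and averaging over the sequence. $\square$
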